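# Stacking or Partitioning Affine Bounds: An Exponential Worst-Case Cost of Monotone Interval Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval reachability of a neural control loop feeds affine bounds of the network into an embedding system, and several comparison and invariance results need this system to be monotone. We study the accuracy lost to monotonicity when the verifier may use $k$ affine bounds per box. We consider scalar networks on a cube in $\mathbb R^n$, and verifiers that depend only on the network and the box and yield a monotone embedding for every linear plant. Loss is measured relative to the error of the best single affine bound on the worst box of the same width.

When the $k$ bounds are combined by a maximum, the optimal worst-case loss is $\sqrt{2+n/\ln(kn)}$ up to factors polylogarithmic in $n$. It stays bounded if and only if $k=e^{\Omega(n)}$. When the bounds are placed on the $k$ cells of a partition into boxes, the worst-case loss is at least of order $\sqrt{n/\ln(2k)}$. Both lower bounds hold for one ReLU network with a single hidden layer of $O(n^4)$ neurons, whatever the running time of the verifier.

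## 1 Introduction

Jafarpour, Harapanahalli, and Coogan (2023) enclose the reachable sets of a neural control loop with one trajectory of an embedding system, built from the affine bounds of CROWN (Zhang et al., 2018). To compare their embeddings, they argue that for ReLU networks these bounds can only improve when the box shrinks, which makes the embeddings monotone. Monotone embeddings also underlie the nested invariant sets of Harapanahalli et al. (2023).

CROWN with its default adaptive slopes does not have this property (Boetius et al., 2024). A natural remedy is to design a verifier that spends more calls. It could stack several bounds, such as those of nearby enclosing boxes. It could also partition the box and compute one bound per cell, as Algorithm 1 of Jafarpour et al. does. This paper asks how many bounds either remedy needs to be monotone and about as accurate as one well-chosen bound.

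**Related works.** Inclusion monotonicity is a classical requirement in interval analysis and global optimization. It holds for mean value forms (Caprani and Madsen, 1980) and for McCormick relaxations (Scott et al., 2011). The closest quantitative result is due to Boland et al. (2017): the worst-case ratio between the McCormick gap and the convex hull gap of a bilinear function is $\Theta(\sqrt n)$. We borrow their test function, a bilinear form with random signs. Their theorem concerns one fixed relaxation.

Choosing slopes along a shrinking sequence of boxes resembles nested convex body chasing. Bubeck et al. (2020) prove a $\sqrt n$ lower bound for that problem in $\ell_1$ and study memoryless strategies. Their player holds one point. A verifier with $k$ bounds holds $k$ slopes, and their convex combinations are available for free.

**Contributions.** Put
$$\tau=2+\frac{n}{\ln (kn)}.$$
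For the plant-independent monotone verifiers and the loss defined in Section 3, we prove the following bounds, up to absolute constants.

1. On one ReLU network, every verifier that stacks $k$ bounds has loss at least $\sqrt\tau/(\ln\tau)^{3/2}$ (Theorem 5).
2. Every continuous function on a cube has such a verifier with loss at most $\min\{\tau\ln\tau,\sqrt{\tau\ln\tau\ln n}\}$ (Theorem 6).
3. On the same network as in item 1, every verifier that uses $k$ box cells with one bound each has loss at least $\sqrt{n/\ln(2k)}$ (Theorem 7).

Thus polynomially many bounds leave a worst-case loss of $n^{1/2-o(1)}$, and bounded loss requires exponentially many. Without monotonicity, one bound gives loss $1$.

## 2 Notation and Mathematical Preliminaries

A *box* is a product of compact intervals, some of which may be points. Its longest side is $w(B)$, and $\operatorname{osc}_Bf=\max_Bf-\min_Bf$. The symbols $\lesssim$ and $\gtrsim$ hide absolute positive constants. Throughout, $n\ge4$ and $k\ge1$.

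An embedding system moves the $i$th lower and upper endpoints of a box at rates $\underline E_i$ and $\overline E_i$. It is *monotone* for the southeast order if, for all $B'\subseteq B$, we have $\underline E_i(B)\le\underline E_i(B')$ when the boxes share their $i$th lower endpoint, and $\overline E_i(B)\ge\overline E_i(B')$ when they share their $i$th upper endpoint.

For $\sigma>0$, the map $\chi_\sigma$ clips each coordinate of a vector to $[-\sigma,\sigma]$. The amount clipped is
$$\Psi_\sigma(v)=\|v-\chi_\sigma(v)\|_1=\sum_i(|v_i|-\sigma)_+ .$$

**Lemma 1 (Clipping).** *For an integrable random vector $Y$ and a fixed vector $a$,*
$$\|\mathbb E\chi_\sigma(Y)-\chi_\sigma(a)\|_1\le \mathbb E\Psi_\sigma(Y)-\Psi_\sigma(a)+\|\mathbb EY-a\|_1 .$$

*Proof.* In one dimension, both functions $f=\Psi_\sigma\pm\chi_\sigma$ are convex and $1$-Lipschitz. Hence $\mathbb Ef(Y)\ge f(a)-|\mathbb EY-a|$. The two signs give the claim for one coordinate, and we sum over coordinates. ∎

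**Lemma 2 (Sign matrices).** *For every $m$ there is $M\in\{\pm1\}^{m\times m}$ whose $r\times r$ submatrices have spectral norm at most $8\sqrt{r\ln(em/r)}$ for all $1\le r\le m$. In particular, $\|M\|\le8\sqrt m$.*

*Proof.* This is the standard net argument (Vershynin, 2018, Section 4.4). Choose independent uniform signs. The norm of an $r\times r$ matrix is at most twice the maximum of its bilinear form over a $1/4$-net of the sphere with at most $9^r$ points. Hoeffding's inequality and a union bound show that the claim fails at size $r$ with probability at most
$$(em/r)^{2r}\,9^{2r}e^{-8r\ln(em/r)}\le e^{-1.6r}.$$
These probabilities sum to less than $1$. ∎

We use two further standard facts.

- **Minimax.** If an affine function lies below a maximum of finitely many affine functions on a box, then it lies below a convex combination of them on that box.
- **Strong convexity** (Ball et al., 1994). For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\|\cdot\|_p$. Consequently, if $\theta^*$ minimizes $F(\theta)=\max_{a\in A}\|\theta-a\|_p^2$ for a finite set $A$, then $F(\theta)\ge F(\theta^*)+(p-1)\|\theta-\theta^*\|_p^2$.

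## 3 Problem Statement

Let $\mathsf N$ be a continuous scalar controller on a cube $Q\subset\mathbb R^n$. A *verifier* assigns to each box $B\subseteq Q$ a function $g_B\le\mathsf N$ on $B$. We study two kinds.

- A **$k$-list verifier** returns a maximum of at most $k$ affine functions, called its pieces.
- A **$k$-cell verifier** divides $B$ into at most $k$ boxes that have the dimension of $B$ and disjoint relative interiors. Each cell carries one affine lower bound of $\mathsf N$, valid on that cell. On common boundaries, $g_B$ takes the smallest value.

The pieces and cells may depend on $\mathsf N$ and $B$ in any way. For $a\in\mathbb R^n$, the certified value and the exact value are
$$V_B(a)=\min_{\xi\in B}\big(a^\top\xi+g_B(\xi)\big),\qquad V_B^*(a)=\min_{\xi\in B}\big(a^\top\xi+\mathsf N(\xi)\big).$$
The verifier is **monotone** if $V_B(a)\le V_{B'}(a)$ for all $a$ and all $B'\subseteq B$.

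Consider a linear plant $\dot{\mathbf x}=A\mathbf x+\mathbf bu$ with state $\mathbf x=(\xi,\zeta)$ and input $u=\mathsf N(\xi)$, where $\zeta$ collects the states that the network does not read. Let $g$ and $\hat g$ be verifiers for $\mathsf N$ and $-\mathsf N$. For a state box with $\xi$-part $B$, let $\underline E_i$ be the minimum of
$$(A\mathbf x)_i+(\mathbf b_i)_+\,g_B(\xi)+(-\mathbf b_i)_+\,\hat g_B(\xi)$$
over the $i$th lower face, and define $\overline E_i$ symmetrically. For $k=1$ this is the function $E^{\rm Lin}$ of Jafarpour et al. (2023), with the bias terms included.

**Proposition 3 (Monotone embeddings).** *For verifiers of either kind:*

*(i) the embedding is monotone for every such plant if and only if $g$ and $\hat g$ are monotone;*

*(ii) a list verifier is monotone if and only if $g_B\le g_{B'}$ on $B'$ for all $B'\subseteq B$;*

*(iii) a monotone verifier satisfies $g_B(\xi)\le g_{B'}(\xi)$ whenever $\xi$ is a vertex of $B$ and $\xi\in B'\subseteq B$.*

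*Proof.* Suppose that $d^\top\xi$ attains its minimum $\mu$ over $B$ exactly on a face $F$. Since $g_B$ is lower semicontinuous,
$$\lim_{t\to\infty}\big(V_B(a+td)-t\mu\big)=\min_{\xi\in F}\big(a^\top\xi+g_B(\xi)\big).\tag{1}$$
Taking $F$ to be a vertex gives (iii). Taking $d=\pm e_i$ shows that minima over faces with a shared endpoint inherit monotonicity from $V_B$, which gives sufficiency in (i). For necessity, use the plants
$$\dot\xi=0,\qquad\dot\zeta=-\zeta+a^\top\xi\pm u.\tag{2}$$
With the plus sign, the lower endpoint of $\zeta$ moves at rate $-\underline\zeta+V_B(a)$. The minus sign treats $\hat g$.

For (ii), let $a^\top\xi+a_0$ be a piece of $g_B$. Monotonicity gives $a_0\le V_B(-a)\le V_{B'}(-a)$, so this piece lies below $g_{B'}$ on $B'$. The converse is immediate. ∎

To measure accuracy, define
$$\omega(h)=\sup_{B\subseteq Q,\ w(B)\le h}\ \min_a\ \operatorname{osc}_B(\mathsf N-a^\top\xi).$$
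This is the error of the best single affine lower bound on the worst box of width at most $h$. The **loss** of a verifier is the least $\gamma\ge1$ such that
$$V_B^*(a)-V_B(a)\le\gamma\,\omega(w(B))\qquad\text{for all }B\subseteq Q,\ a\in\mathbb R^n .$$
Choosing the best affine bound on each box gives $\gamma=1$. We ask how small $\gamma$ can be for a monotone verifier.

## 4 Input-output behavior of a nearly bilinear network

Let $m=\lfloor n/2\rfloor$ and $\xi=(x,y)\in\mathbb R^m\times\mathbb R^m$. If $n$ is odd, the last coordinate is unused and equals $0$ in the boxes below. Put $L=2m^2$ and $Q=[-L-1,L+1]^n$, and take $M$ from Lemma 2.

Let $\operatorname{sq}$ be the piecewise linear interpolant of $t^2$ at the integers with $|t|\le(m+1)(L+1)$. On this range it is a combination of $O(m^3)$ ReLUs, and $0\le\operatorname{sq}(t)-t^2\le\frac14$. Define
$$\mathsf N(x,y)=\frac1{4m^{3/2}}\sum_{i=1}^m\Big(\operatorname{sq}\big(x_i+(My)_i\big)-\operatorname{sq}\big(x_i-(My)_i\big)\Big).\tag{3}$$
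This network has one hidden layer of $O(n^4)$ neurons. On $Q$ it is within $1/16$ of $x^\top My/m^{3/2}$.

For $c\in\{-L,\dots,L\}^m$, set
$$B_c=[-1,1]^m\times(c+[-1,1]^m),\qquad t_c(x)=x^\top Mc/m^{3/2}.$$
Given a verifier, define
$$\Delta=\max_c\max_{B_c}\,(t_c-g_{B_c}),\qquad D=\Delta+27.$$

**Lemma 4 (Affine accuracy).** *We have $|\mathsf N-t_c|\le9$ on $B_c$, and $\omega(2)\le18$. A verifier with loss $\gamma$ satisfies $1\le D\le54\gamma$.*

*Proof.* On a box of width at most $2$, the bilinear form differs from its tangent at the center by at most $\|M\|\,m/m^{3/2}\le8$. So $\mathsf N$ is within $9$ of that tangent, which proves the first two claims. Taking $a=-\nabla t_c$ in the definition of loss gives $\Delta\le9+18\gamma$. Validity of $g_{B_c}$ gives $\Delta\ge-9$. ∎

Both lower bounds follow a random chain of faces. Choose $c_0\in\{-L,\dots,L\}^m$ and $s\in\{\pm1\}^m$ uniformly and independently. Let $T_1,\dots,T_J$ be disjoint subsets of $\{1,\dots,m\}$, chosen independently of $(c_0,s)$. Write $s_T$ for $s$ with the entries outside $T$ set to zero, and put
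$$s_j=s_{T_j},\qquad c_j=c_{j-1}+s_j,\qquad z_j=Ms_j/m^{3/2}.$$

Let $F_0=B_{c_0}$. Obtain $F_j$ from $F_{j-1}$ by *pinning* the $y$-coordinates in $T_j$ to their values in $c_j$. Then $F_j$ is a face of $F_{j-1}$ with center $(0,c_j)$, and $|\mathsf N-t_{c_j}|\le9$ on $F_j$. The slope of the tangent changes by $z_j$ at step $j$.

A face almost never reveals from which side it was reached:

> **(U)** Given $T_1,\dots,T_j$ and $c_j$ with $\|c_j\|_\infty<L$, the vector $s$ is uniform. The event $\|c_j\|_\infty\ge L$ has probability at most $1/m$.

Indeed, when $\|c_j\|_\infty<L$, every choice of signs corresponds to exactly one admissible $c_0$. The exceptional event requires $\|c_0\|_\infty\ge L-1$, which has probability at most $4m/(2L+1)\le1/m$.

## 5 Monotone reachability with lists of affine bounds

We first turn a monotone list verifier into a random sequence of pieces whose slopes nearly form a martingale. The deviation of these slopes from the tangent tends to correlate with all the past signs. A piece from a short list cannot hold that much correlation, and removing the correlation costs accuracy.

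**Theorem 5 (Lower bound for lists).** *Every monotone $k$-list verifier for the network (3) satisfies*
$$\gamma\ \gtrsim\ D\ \gtrsim\ \frac{\sqrt\tau}{(\ln\tau)^{3/2}} .$$

*Proof.* Let $b=\lceil\ln(km)\rceil$. If $b>m$, then $\tau\lesssim1$ and Lemma 4 suffices. Otherwise, let $J$ be the power of two with $m/2<Jb\le m$, and fix disjoint blocks $T_1,\dots,T_J$ of size $b$. Put
$$\sigma=8D/m,\qquad\Lambda=8\sqrt{2b\ln(em/b)},\qquad\chi=\chi_\sigma .$$

*Step 1: a random sequence of pieces.* Let $\ell_0$ be a piece of $g_{F_0}$ that is active at the center, chosen as a function of $c_0$. By Proposition 3(ii) and minimax, some convex combination of the pieces of $g_{F_j}$ dominates $\ell_{j-1}$ on $F_j$. Fix its weights as a function of $(c_{j-1},\ell_{j-1},s_j)$, and draw $\ell_j$ with these weights using fresh randomness. The states $\Sigma_j=(c_j,\ell_j)$ form a Markov chain, and $s_j$ is independent of the earlier states and blocks of signs.

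Write
$$\ell_j(x,c_j)=t_{c_j}(x)+v_j^\top x-\varphi_j .$$
Then $\varphi_0\le\Delta$. Since $\ell_j(x,c_j)\le\mathsf N(x,c_j)\le t_{c_j}(x)+1$ on $[-1,1]^m$, we also have $\|v_j\|_1\le\varphi_j+1$. Define
$$\rho_j=\mathbb E[v_j\mid\Sigma_{j-1},s_j]-(v_{j-1}-z_j).$$

Let $\eta$ be the $y$-slope of $\ell_{j-1}$. Domination at all the points $(x,c_j)$ says that
$$\|\rho_j\|_1\le\varphi_{j-1}-\eta^\top s_j-\mathbb E[\varphi_j\mid\Sigma_{j-1},s_j].$$
The term $\eta^\top s_j$ has mean zero. Taking expectations and summing gives
$$\mathbb E\|v_j\|_1+\sum_{i\le j}\mathbb E\|\rho_i\|_1\le D\qquad(0\le j\le J).\tag{4}$$

Set $\kappa_j=\mathbb E\Psi_\sigma(v_j)-\mathbb E\Psi_\sigma(v_{j-1})+\mathbb E\|\rho_j\|_1$. By (4), $\sum_j\kappa_j\le D$. Since $\mathbb E[z_j\mid\Sigma_{j-1}]=0$, conditional applications of Lemma 1 give
$$\mathbb E\big\|\mathbb E[\chi(v_j)\mid\Sigma_{j-1}]-\chi(v_{j-1})\big\|_1\le\kappa_j,\tag{5}$$
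$$\mathbb E\big\|\mathbb E[\chi(v_j)\mid\Sigma_{j-1},s_j]-\chi(v_{j-1}-z_j)\big\|_1\le\kappa_j.\tag{6}$$
For (6) we also used Jensen's inequality $\mathbb E\Psi_\sigma(v_{j-1}-z_j)\ge\mathbb E\Psi_\sigma(v_{j-1})$. In particular, $\kappa_j\ge0$.

*Step 2: a state knows little about the past.* We first claim that
$$\Psi_\Lambda(M\mu)\le\Lambda|T|\quad\text{if }\operatorname{supp}\mu\subseteq T,\ \ |T|\ge b,\ \ \|\mu\|_2^2\le2b.\tag{7}$$
Suppose that $r$ entries of $M\mu$ exceed $\Lambda$ in absolute value. Apply Lemma 2 to a square submatrix of order $\max\{r,|T|\}$ containing these rows and the columns $T$. By Cauchy–Schwarz, the absolute values of these entries sum to at most $\Lambda\max\{r,|T|\}$. Subtracting $\Lambda r$ proves (7).

Now let $T$ be a nonempty union of blocks among the first $j$, and put
$$\mu=\mathbb E[s_T\mid\Sigma_j],\qquad W_j^T=M\mu.$$
Call a state *typical* if $\|c_j\|_\infty<L$ and its piece has probability at least $1/(km)$ given $c_j$. There are at most $k$ pieces for each $c_j$, so by (U) the atypical states have total probability at most $2/m$.

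Given a typical state, the law of $s$ has density at most $km\le e^b$ with respect to the uniform law. Hence
$$e^{\|\mu\|_2^2}\le\mathbb E[e^{\mu^\top s}\mid\Sigma_j]\le e^be^{\|\mu\|_2^2/2},$$
and $\|\mu\|_2^2\le2b$. (This is the level-one inequality, also known as Chang's lemma.) For every state, $\|M\mu\|_1\le m|T|$. Combining these bounds with (7),
$$\mathbb E\Psi_\Lambda(W_j^T)\le(\Lambda+2)|T|\le3\Lambda|T|.\tag{8}$$

*Step 3: each block creates correlation.* Each entry $u_i$ of $u=Ms_j$ is a sum of $b$ independent signs. From $\mathbb Eu_i^4\le3b^2$ we obtain
$$\mathbb E\big[u_i^2\,\mathbf 1_{|u_i|\le3\sqrt b}\big]\ge2b/3.$$
The product $u_i\big(\chi(v_{j-1})-\chi(v_{j-1}-z_j)\big)_i$ is always nonnegative. It equals $u_i^2/m^{3/2}$ when $|v_{j-1,i}|\le\sigma/2$ and $|u_i|\le3\sqrt b$, because then $|z_{j,i}|\le3/m\le\sigma/2$.

By (4), the expected number of indices with $|v_{j-1,i}|>\sigma/2$ is at most $m/4$. As $u$ is centered and independent of $v_{j-1}$,
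$$\mathbb E\langle u,\chi(v_{j-1}-z_j)\rangle\le-\frac{b}{2\sqrt m}.$$
To replace $\chi(v_{j-1}-z_j)$ by $\chi(v_j)$, split $u$ into $\chi_\Lambda(u)$ and the remainder. Use (6) for the first part and (7), with $\mu=s_j$, for the second. This gives
$$\mathbb E\langle Ms_j,\chi(v_j)\rangle\le-\frac b{2\sqrt m}+\Lambda\kappa_j+2\sigma\Lambda b.\tag{9}$$

*Step 4: removing correlation is costly.* Let $T$ be a nonempty union of blocks among the first $j_0$, and abbreviate $W_j=W_j^T$. For $j>j_0$, the variables $s_T$ and $\Sigma_j$ are independent given $\Sigma_{j-1}$. Therefore
$$\mathbb E[W_{j-1}\mid\Sigma_j]=W_j.$$
Put $P_j=\mathbb E\Psi_\Lambda(W_j)$ and $R_j=\mathbb E\langle\chi_\Lambda(W_j),\chi(v_j)\rangle$. Then
$$\begin{aligned}R_j-R_{j-1}={}&\mathbb E\langle\chi_\Lambda(W_j)-\chi_\Lambda(W_{j-1}),\chi(v_j)\rangle\\&+\mathbb E\langle\chi_\Lambda(W_{j-1}),\chi(v_j)-\chi(v_{j-1})\rangle .\end{aligned}$$

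Conditioning on $\Sigma_j$ and using Lemma 1 bounds the first term by $\sigma(P_{j-1}-P_j)$. Conditioning on $\Sigma_{j-1}$ and using (5) bounds the second by $\Lambda\kappa_j$. Moreover, $R_j$ differs from $\mathbb E\langle Ms_T,\chi(v_j)\rangle$ by at most $\sigma P_j$. Summing, for $j_1>j_0$,
$$\mathbb E\langle Ms_T,\chi(v_{j_1})-\chi(v_{j_0})\rangle\le\Lambda\sum_{j_0<j\le j_1}\kappa_j+2\sigma P_{j_0},\tag{10}$$
where $P_{j_0}\le3\Lambda|T|$ by (8).

*Step 5: summation.* We use the dyadic decomposition familiar from the Rademacher–Menshov inequality. Let $I$ range over the dyadic subintervals of $\{1,\dots,J\}$ of length at least two. Let $j_0(I)$ and $j_1(I)$ be the last indices of the left and right halves of $I$, and let $T(I)$ be the union of the blocks in its left half.

For a fixed $j$, the right halves of the intervals whose left half contains $j$ partition $\{j+1,\dots,J\}$. Hence, with $T=\bigcup_jT_j$,
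$$\begin{aligned}\mathbb E\langle Ms_T,\chi(v_J)\rangle={}&\sum_j\mathbb E\langle Ms_j,\chi(v_j)\rangle\\&+\sum_I\mathbb E\langle Ms_{T(I)},\chi(v_{j_1(I)})-\chi(v_{j_0(I)})\rangle .\end{aligned}$$
Recall that $\sigma m=8D$. The three parts of this identity are bounded as follows.

- By (8), the left side is at least $-\sigma\,\mathbb E\|W_J^T\|_1\ge-4\sigma\Lambda m=-32\Lambda D$.
- By (9), the first sum is at most $-\sqrt m/4+17\Lambda D$.
- By (10), the intervals of any one length contribute at most $\Lambda D+3\sigma\Lambda m=25\Lambda D$ to the second sum.

Therefore
$$\sqrt m/4\le\Lambda D\,(49+25\log_2J).$$
Since $J\le m/b$, this gives $D\gtrsim\sqrt{m/b}\,/\ln^{3/2}(em/b)$. Finally, $m/b$ and $\tau$ agree up to absolute factors, and $D\le54\gamma$. ∎

The next theorem shows that this dependence on $n$ and $k$ is correct up to logarithms. The construction keeps a list of bounds for several shrinking steps and then merges the list into one bound.

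**Theorem 6 (Upper bound for lists).** *Every continuous function $\mathsf N$ on a cube $Q\subset\mathbb R^n$ has a monotone $k$-list verifier with*
$$\gamma\lesssim\min\big\{\tau\ln\tau,\ \sqrt{\tau\ln\tau\,\ln n}\big\}.$$

*Proof.* Let $b$ be the largest integer in $[1,2n]$ with $(4en/b)^b\le k$, or $b=1$ if there is none. Put $J=\lfloor2n/b\rfloor$. If $b<2n$, then $(b+1)\ln\frac{4en}{b+1}$ exceeds both $\ln k$ and $\ln n$. So $Y=n/(b+1)$ satisfies $Y\le2\tau\ln(4eY)$, and $J\le4Y$. If $b=2n$, then $J=1$. In both cases $J\lesssim\tau\ln\tau$.

*Step 1: slopes at one scale.* Let $h$ be the side of $Q$ divided by a power of two, and let $\epsilon>0$ satisfy $\omega(4h)\le\epsilon$. For each point $c$ of the grid of mesh $h$ in $Q$, let $P_c=Q\cap(c+[-h,h]^n)$. Let $a_c$ be an optimal slope on $P_c$.

A *brick* is a set $S=\prod_iS_i$ of grid points in which each $S_i$ consists of one, two, or three consecutive values. Its *rank* is $\nu(S)=\sum_i(|S_i|-1)\le2n$, and its *core* is $K_S=\bigcap_{c\in S}P_c$.

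The union of the $P_c$ over $c\in S$ is a box of width at most $4h$. If $a$ is its optimal slope, then
$$h\|a_c-a\|_1\le\operatorname{osc}_{P_c}\big((a_c-a)^\top\xi\big)\le2\epsilon\qquad(c\in S).$$

Take $p=1+1/\ln n$, so that $\|\cdot\|_p\le\|\cdot\|_1\le e\|\cdot\|_p$. Let $\theta_S$ and $r_S\le2\epsilon$ be the center and radius of the smallest $\ell_p$ ball containing $\{ha_c:c\in S\}$. For $S\subseteq S'$, the triangle inequality and strong convexity give
$$\|\theta_S-\theta_{S'}\|_1\le4e\epsilon,\qquad\|\theta_S-\theta_{S'}\|_1^2\le e^2\ln n\,(r_{S'}^2-r_S^2).\tag{11}$$

*Step 2: offsets.* Call a brick a *checkpoint* if its rank is a multiple of $b$. Use one of the following two formulas for all checkpoints:
$$\Phi_S=8e\epsilon\Big(J-\frac{\nu(S)}b\Big),\qquad\text{or}\qquad\Phi_S=\alpha\Big(J-\frac{\nu(S)}b\Big)+\frac{e^2\ln n}{\alpha}(4\epsilon^2-r_S^2),$$
where $\alpha=2e\epsilon\sqrt{\ln n/J}$. By (11) and $2u\le\alpha+u^2/\alpha$, either formula gives
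$$\Phi_S-\Phi_{S'}\ge2\|\theta_S-\theta_{S'}\|_1\qquad\text{for checkpoints }S\subseteq S'.\tag{12}$$

Define
$$\ell_S(\xi)=\min_{\xi'\in K_S}\Big(\mathsf N(\xi')+\theta_S^\top(\xi-\xi')/h\Big)-\Phi_S .$$
This function is affine in $\xi$. Since $K_{S'}\subseteq K_S$ and cores have width at most $2h$, inequality (12) gives $\ell_S\le\ell_{S'}$ on $K_{S'}$.

Comparing $\theta_S$ with any $ha_c$, $c\in S$, gives $\operatorname{osc}_{K_S}(\mathsf N-\theta_S^\top\xi/h)\le(1+4e)\epsilon$. With the better formula for $\Phi_S$, we therefore have
$$0\le\mathsf N-\ell_S\le\Gamma\epsilon\ \text{ on }K_S,\qquad\Gamma=1+4e+4e\min\{2J,\sqrt{J\ln n}\}.$$

*Step 3: lists.* If $w(B)\le h$, then $\mathcal S(B)=\{c:B\subseteq P_c\}$ is a nonempty brick. Let $g_B$ be the maximum of $\ell_S$ over the bricks $S\subseteq\mathcal S(B)$ of rank $b\lfloor\nu(\mathcal S(B))/b\rfloor$. Each of their cores contains $B$, so these pieces are valid.

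Each such brick is obtained by removing the same total number $j<b$ of values from the $2n$ ends of the factors of $\mathcal S(B)$. There are at most $\binom{2n+j-1}{j}$ ways to do this. That number is $1$ if $b=1$ and is always at most $(4en/b)^b$. So the list has at most $k$ pieces.

If $B'\subseteq B$, then $\mathcal S(B)\subseteq\mathcal S(B')$. Every brick used for $B$ extends, one value at a time, to a brick used for $B'$. Hence $g_B\le g_{B'}$ on $B'$.

*Step 4: all scales.* We first show that $\omega(2h)\le7\omega(h)$. Center a box $B$ of width at most $2h$ at the origin, and subtract an affine function so that $|\mathsf N|\le\omega(h)/2$ on $B/2$. For $\xi\in B$, the box spanned by $0$ and $\xi$ has width at most $h$. Thus $|\mathsf N(\xi)-2\mathsf N(\xi/2)+\mathsf N(0)|\le2\omega(h)$, and $|\mathsf N(\xi)|\le\frac72\omega(h)$.

For $i\in\mathbb Z$, let $h_i$ be the largest mesh as in Step 1 with $\omega(4h_i)\le2^i$. It exists by uniform continuity. Given $B$, take the least $i$ with $w(B)\le h_i$, use the list constructed for $(h,\epsilon)=(h_i,2^i)$, and lower it by $\Gamma2^i$. If there is no least $i$, then $\mathsf N$ is affine on $B$, and we take $g_B=\mathsf N$.

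At level $i$, the gap $\mathsf N-g_B$ lies in $[\Gamma2^i,\Gamma2^{i+1}]$. These ranges are ordered, so the bounds are nested across levels as well as within each level. Minimality of $i$ gives $w(B)>h_{i-1}$, and hence
$$2^{i-1}<\omega(8h_{i-1})\le7^3\,\omega(w(B)).$$
Thus $\gamma\lesssim\Gamma$. ∎

## 6 Monotone reachability via partitioning

Algorithm 1 of Jafarpour et al. (2023) calls CROWN once on each of $D_a$ uniform cells. We now allow arbitrary box cells and arbitrary valid affine bounds, with $k=D_a$. The function $g_B$ need not be convex, so the minimax argument is unavailable. Instead, we use the fact that a typical cell is cut in few coordinates.

**Theorem 7 (Lower bound for partitions).** *Every monotone $k$-cell verifier for the network (3) satisfies*
$$\gamma\ \gtrsim\ D\ \gtrsim\ \sqrt{\frac n{\ln(2k)}} .$$

*Proof.* Let $J=\lfloor m/\log_2(2k)\rfloor$. If $J=0$, Lemma 4 suffices. Otherwise, put
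$$h=\sqrt{J/m}\le1,\qquad\sigma=64D/m,\qquad\chi=\chi_\sigma.$$
Give each $y$-coordinate an independent uniform label in $\{1,\dots,2J\}$, and let $T_j$ consist of the coordinates with label $j$. Choose $x\in\{\pm1\}^m$ uniformly and independently. The point $\xi^*=(x,c_0+s)$ is a vertex of every $F_j$. Given $F_0,\dots,F_j$, it is uniform on the vertices of $F_j$.

*Step 1: cells and slopes.* Exactly one cell $C_j$ of $F_j$ contains $\xi^*$. Let $\ell_j$ be its affine bound. Call an unpinned coordinate *cut* if $C_j$ does not span its whole interval, and let $d_j$ be the number of cut coordinates. Given $F_j$, a cell that contains a vertex and has $d$ cut coordinates is selected with probability $2^{-d}$. So the conditional mean of $d_j$ is the entropy of the cell, and
$$\mathbb Ed_j\le\log_2k.\tag{13}$$

Put $G_j=\mathsf N(\xi^*)-\ell_j(\xi^*)$. By Proposition 3(iii),
$$\Delta+9\ge G_0\ge G_1\ge\dots\ge G_J\ge0.$$
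Let $v_j$ be the $x$-slope of $\ell_j-t_{c_j}$, with the cut entries set to zero. At every vertex of $F_j$ in $C_j$, the function $\ell_j-t_{c_j}$ lies in $[-\Delta-18,9]$. Hence $\|v_j\|_1\le D$.

For $u=Ms_j$, define the test vector $q_j=(\sin(hu_i))_{i\le m}$. We bound
$$A_j=\mathbb E\langle q_j,\chi(v_{j-1})-\chi(v_{j-1}-z_j)\rangle$$
from both sides.

*Step 2: the lower estimate.* Each $u_i$ is a sum of $m$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/(2J)$. Thus $\mathbb Eu_i^2=1/(2h^2)$, and
$$\mathbb E[u_i\sin(hu_i)]=\frac m{2J}\sin h\,\Big(1-\frac{1-\cos h}{2J}\Big)^{m-1}\ge\frac5{16h}.$$

The $i$th entry of $\chi(v_{j-1})-\chi(v_{j-1}-z_j)$ equals $z_{j,i}$ unless $|v_{j-1,i}|>\sigma/2$ or $|z_{j,i}|>\sigma/2$. In those cases it differs from $z_{j,i}$ by at most $|z_{j,i}|$. The first case occurs for at most $m/32$ indices, and the second requires $|u_i|>32\sqrt m$. Cauchy–Schwarz and the second moment give
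$$\sum_i\mathbb E\big[|u_i|\mathbf 1_{|v_{j-1,i}|>\sigma/2}\big]\le\frac m{8h},\qquad\sum_i\mathbb E\big[|u_i|\mathbf 1_{|u_i|>32\sqrt m}\big]\le\frac m{64h}.$$
Therefore
$$A_j\ge\frac{1}{h\sqrt m}\Big(\frac5{16}-\frac18-\frac1{64}\Big)\ge\frac1{6\sqrt J}.\tag{14}$$

*Step 3: the upper estimate.* Write
$$A_j=\mathbb E\langle q_j,\chi(v_{j-1})\rangle-\mathbb E\langle q_j,\chi(v_j)\rangle+\mathbb E\langle q_j,\chi(v_j)-\chi(v_{j-1}-z_j)\rangle .$$

For the first term, condition on $F_{j-1}$ and $C_{j-1}$, which determine $v_{j-1}$. They also determine the signs of the cut $y$-coordinates. Collect these signs in a vector $s^\circ$ with zeros elsewhere. The other unpinned signs remain uniform, and each unpinned $y$-coordinate enters $T_j$ independently with probability $\pi_j=1/(2J-j+1)\le1/J$.

Write $1-\pi_j+\pi_je^{\mathrm ih}=re^{\mathrm i\beta}$. Then $r\le1$ and $0\le\beta\le\tan\beta\le2h/J$. In the conditional expectation of $e^{\mathrm ihu_i}$, an uncut coordinate contributes a factor in $[0,1]$, and a cut coordinate $l$ contributes $re^{\mathrm i\beta M_{il}s^\circ_l}$. The conditional mean of $q_{j,i}$ is therefore at most $\beta|(Ms^\circ)_i|$ in absolute value. Since $\|Ms^\circ\|_1\le8m\sqrt{d_{j-1}}$, (13) bounds the first term by
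$$\frac{16\sigma mh\sqrt{\log_2k}}J\le\frac{1024D}J.$$

For the second term, $v_j$ is determined by $F_j$, $x$, and the unpinned signs. By (U), the odd function $q_j$ of $s_j$ has mean zero given these data, outside an event of probability at most $1/m$. So this term is at most $D/m$.

For the third term, condition on $F_{j-1},F_j,C_{j-1},C_j$. Then $\xi^*$ is uniform on the vertices of $F_j$ lying in both cells. These vertices form a subcube, on which $\ell_j-\ell_{j-1}\ge0$ by Proposition 3(iii). The $\ell_1$ norm of the slope of a nonnegative affine function on a $\pm1$ cube is at most its mean. Consequently,
$$\mathbb E\sum_{i\text{ uncut in both cells}}|v_{j,i}-v_{j-1,i}+z_{j,i}|\le\mathbb E(G_{j-1}-G_j).$$
Every other index contributes at most $2\sigma$. By (13), the third term is at most $\mathbb E(G_{j-1}-G_j)+4\sigma\log_2k$.

Summing over $j\le J$ and using (14), we obtain
$$\sqrt J/6\le1024D+D+D+256D.$$
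The theorem follows from $J\gtrsim n/\ln(2k)$ and Lemma 4. ∎

**Remark 8.**

(i) **(Comparison with the literature)** The failure of monotonicity for adaptive CROWN also affects the ordering of the local and hybrid embeddings stated by Jafarpour et al. (2023). Take $\dot\xi_1=u$, $\dot\xi_2=0$, $u=\operatorname{ReLU}(\xi_2-\xi_1)$, and the box $[0,2]\times[-1,2]$. The lower bound is $0$ on the box and $\xi_2-\xi_1$ on its face $\xi_1=0$. The hybrid embedding therefore moves $\underline\xi_1$ at rate $0$, while the supposedly tighter local embedding moves it at rate $-1$. Their soundness statement does not rely on this ordering.

(ii) **(Scope of the lower bounds)** Theorems 5 and 7 assume that one verifier serves all linear plants. They do not cover bounds optimized for a fixed plant, bounds that depend on earlier queries, or relaxations with auxiliary variables whose projections have many pieces. They also do not cover verifiers that place a list on every cell.

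(iii) **(Computational complexity)** The lower bounds count affine functions and use no complexity assumption. The matrix $M$ is obtained by the probabilistic method. Theorem 6 uses optimal affine approximations, and we do not claim that it can be implemented efficiently.

## 7 A closed-loop example

The loss appears directly in reachable set estimates.

**Corollary 9 (Closed-loop conservatism).** *Fix a monotone $k$-list or $k$-cell verifier for the network (3). There are a linear plant with $n+1$ states $(\xi,\zeta)$ and an initial box, both depending on the verifier, such that:*

*(i) the embedding built from one suitable pair of affine bounds certifies $|\zeta(t)|\le9$ for all $t\ge0$;*

*(ii) the embedding built from the given verifier has $\underline\zeta(t)=-\Delta(1-e^{-t})$, where $\Delta+27\gtrsim\sqrt\tau/(\ln\tau)^{3/2}$ for lists and $\Delta+27\gtrsim\sqrt{n/\ln(2k)}$ for cells.*

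*Proof.* Choose $c$ attaining $\Delta$. Take the plant $\dot\xi=0$, $\dot\zeta=-\zeta+u-t_c(x)$, which has the form (2), and the initial box $B_c\times\{0\}$. The bounds $t_c\pm9$ from Lemma 4 give (i). The given verifier yields $\dot{\underline\zeta}=-\underline\zeta-\Delta$, so Theorems 5 and 7 give (ii). ∎

## 8 Conclusions

For plant-independent verifiers, neither stacking nor partitioning a subexponential number of affine bounds can guarantee both monotonicity and bounded loss. For lists, the worst-case trade-off between the number of bounds and the loss is determined up to logarithmic factors. For partitions we proved only the lower bound. A matching construction for partitions, and the trade-off for verifiers that combine partitions with lists, remain open.
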